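# Inexactness and a Square-Root Law for the Coupling Weight in Measure Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well measure propagation solves the Kullback-Leibler graph objective for which it was designed. The algorithm minimizes a surrogate in which two copies of each class distribution are tied by a weight α, and the surrogate has been claimed to be exact for some finite α. We show that, with a positive entropy weight, this fails on every instance having a non-uniform label. We then ask how large α must be for approximate agreement at all $m$ vertices, with weighted degrees at most one and the other hyper-parameters fixed. A constant suffices for two classes, and $O(\sqrt m)$ suffices for any fixed number of classes. The exponent $1/2$ is optimal for three classes: for every $\eta>0$ and every sufficiently small entropy weight, there are bounded-degree trees with soft labels that require $\alpha>m^{1/2-\eta}$. The same exponent governs the number of iterations, for fixed α and a uniform start.

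## 1 Introduction

Graph-based semi-supervised learning (SSL) extends a few labels to a whole data set by asking similar samples to receive similar predictions. Subramanya and Bilmes [1, 2, 3] express this through Kullback-Leibler divergences between class distributions. Their objective $\mathcal C_1$ is convex but has no closed-form updates. They therefore give each vertex two distributions, joined by a self-loop of weight α. Alternating minimization of the resulting objective $\mathcal C_2$ is called *measure propagation* (MP), and it has been run on 120 million vertices.

The link between the objectives is Theorem 3.5 of [1]. It asserts that, for some finite α, both copies equal the minimizer of $\mathcal C_1$. The values $\alpha=1$ and $\alpha=2$ are reported to suffice in practice.

Our goal is to determine how much of this assertion can hold. We first show that exact equality fails whenever some label is non-uniform (Theorem 3.1). For fixed hyper-parameters, the largest error at a vertex is $O(1/\alpha)$ with two classes and $O(\sqrt m/\alpha)$ in general (Theorem 3.3).

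Our main result is that the second bound has the right exponent (Theorem 4.1). Using three classes, soft labels and a small fixed entropy weight, we build bounded-degree trees on which the error stays above a constant for all $\alpha\le m^{1/2-\eta}$. At some still larger α, the two objectives predict different classes. If the edge and entropy weights may be exponentially small, the same failure persists up to $\alpha=2^m$. Section 5 converts these bounds into iteration counts.

The lower bounds are worst-case statements with small constants. They do not affect the convergence of MP to the minimum of $\mathcal C_2$, or the accuracies measured in [1].

## 2 Graph-based SSL with a Split Objective

Consider $m$ vertices with weights $w_{ij}=w_{ji}\ge0$, $w_{ii}=0$, and degrees $d_i=\sum_jw_{ij}$. There are $K\ge2$ classes. Each labeled vertex carries a distribution $r_i$ which, as in [1], may be soft (not one-hot).

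Let $\mu,\nu,\alpha>0$. Put $\kappa=\nu/\mu$ and $s=1/\mu$, and let $s_i=s$ at labeled vertices and $s_i=0$ elsewhere. With $H$ denoting entropy, define

$$F(p,q)=\sum_i s_iD_{KL}(r_i\|q_i)+\sum_{i,j}w_{ij}D_{KL}(p_i\|q_j)-\kappa\sum_iH(p_i).$$

The objectives of [1] are

$$\mathcal C_1(p)=\mu F(p,p),\qquad \mathcal C_2(p,q)=\mu F(p,q)+\mu\alpha\sum_iD_{KL}(p_i\|q_i).$$

We assume $d_i\le1$ throughout. This fixes the scale of α: dividing $w$ and α by a number, and multiplying μ by it, changes neither objective.

Operations on vectors are coordinatewise, and $v\equiv v'$ means that $v-v'$ is a constant vector. Set

$$h_i(q)=\sum_jw_{ij}\log\frac{q_j}{q_i}-\kappa\log q_i,\qquad g_i(q)=h_i(q)+\frac{\sum_jw_{ij}q_j+s_ir_i}{q_i}.$$

Then $\nabla_{q_i}\mathcal C_1(q)\equiv-\mu g_i(q)$. With $\gamma_i=\alpha+d_i+\kappa$, the two updates of MP are

$$\log(p_i/q_i)\equiv h_i(q)/\gamma_i,\tag{1}$$

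$$(\alpha+d_i+s_i)\,q_i=\alpha p_i+\sum_jw_{ij}p_j+s_ir_i.\tag{2}$$

Both objectives are convex and lower semicontinuous on a compact set. At a minimizer, $p$ has no zero entry. Otherwise, moving a fraction $t$ toward the uniform point would gain order $t\log(1/t)$ in entropy and cost at most $O(t)$. The entropy term also makes $p$ unique, and (2) then determines $q$.

We write $\hat p$ and $(p^\alpha,q^\alpha)$ for the minimizers. The first is characterized by $g_i(\hat p)\equiv0$ for all $i$, and the second satisfies (1) and (2). Define

$$\mathrm{err}_i(\alpha)=\max\{\|p_i^\alpha-\hat p_i\|_1,\|q_i^\alpha-\hat p_i\|_1\},\qquad \mathrm{err}(\alpha)=\max_i\mathrm{err}_i(\alpha).$$

By (2), the two copies always satisfy

$$\|p_i^\alpha-q_i^\alpha\|_1\le2(1+s)/\alpha.\tag{3}$$

We now place our results among earlier ones. It is classical that smooth penalties are generally inexact [4], and that their error on a fixed regular problem is $O(1/\alpha)$ [5]. Splitting can nevertheless be exact when the objective is symmetric in the two copies, as in symmetric matrix factorization [6], but $F$ lacks this symmetry. The bias caused by Bregman couplings in sampling is studied in [7].

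Our two-class bound is a maximum principle argument of the kind used for Laplacian regression in [8]. The contrast between two and three classes resembles that between scalar elliptic equations and systems [9]. We know of no earlier lower bound on α that grows with the graph.

## 3 Inexactness of $\mathcal C_2$ and Bounds on Its Error

**Theorem 3.1 (No Finite α Is Exact).** *If some label $r_i$ is not uniform, then $p^\alpha\ne q^\alpha$ and $\min\mathcal C_2<\min\mathcal C_1$ for every $\alpha>0$.*

*Proof.* Suppose $q$ is positive and $h_i(q)\equiv0$ for all $i$. For classes $y,y'$, the numbers $\theta_i=\log(q_i(y)/q_i(y'))$ satisfy

$$\sum_jw_{ij}(\theta_j-\theta_i)=\kappa\theta_i.$$

Evaluating at a maximum of θ gives $\theta\le0$. Exchanging $y$ and $y'$ gives $\theta=0$. Hence every $q_i$ is uniform.

If $p^\alpha=q^\alpha$, then (1) gives $h_i(q^\alpha)\equiv0$. Both copies are therefore uniform, and (2) makes every label uniform, a contradiction. If the minima were equal, $(\hat p,\hat p)$ would minimize $\mathcal C_2$, which we have just excluded. □

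Thus Theorem 3.5 of [1] is false. Theorem 3.4 of [1] supplies a finite α for each fixed pair $p\neq q$, but no one value serves all pairs. To obtain an approximate statement, we bound the gradient of $\mathcal C_1$ at $q^\alpha$. Put

$$\Lambda=1+\log K+2/\nu,\qquad L=(2+\kappa)\Lambda,\qquad C_0=7L^2/\kappa.$$

Note that $L\ge2+\kappa$ and $L\ge2(1+s)$.

**Lemma 3.2.** *If $\alpha\ge L$, then all entries of $q^\alpha$ are at least $e^{-\Lambda}$. Up to a constant vector, each $g_i(q^\alpha)$ has sup norm at most $6L^2/\alpha$.*

*Proof.* Drop the superscripts, and let $\pi\le1/K$ be the smallest entry of $q$. By (1), $p_j$ is a normalized geometric mean of $q_j$, its neighbors, and the uniform distribution, the last having weight $\kappa/\gamma_j$. The normalizing sum is at most one by the arithmetic-geometric mean inequality. Hence

$$p_j(y)\ge\pi(K\pi)^{-\kappa/\gamma_j}\ge\pi\Big(1+\frac\kappa{\gamma_j}\log\frac1{K\pi}\Big)\ge\pi.\tag{4}$$

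Insert this in (2) at an entry equal to π. We get $(\alpha\kappa/\gamma_i)\log(1/(K\pi))\le s$. Since $\gamma_i\le2\alpha$, the first claim follows.

Let $\ell_i=\alpha\log(p_i/q_i)\equiv(\alpha/\gamma_i)h_i(q)$. Any two entries of $h_i(q)$ differ by at most $L$. Since $\min\ell_i\le0\le\max\ell_i$, we have $|\ell_i|\le L$.

Let $\zeta_i=\alpha(e^{\ell_i/\alpha}-1)$, so that $0\le\zeta_i-\ell_i\le L^2/\alpha$. Equation (2) becomes

$$\zeta_i+\frac{\sum_jw_{ij}p_j+s_ir_i}{q_i}=d_i+s_i.$$

In particular, $\sum_jw_{ij}p_j/q_i\le2L$. Moreover,

$$g_i(q)\equiv\frac{d_i+\kappa}\alpha\ell_i+(\ell_i-\zeta_i)+\sum_jw_{ij}\frac{p_j}{q_i}\big(e^{-\ell_j/\alpha}-1\big).$$

The three terms are bounded by $L^2/\alpha$, $L^2/\alpha$ and $4L^2/\alpha$. □

**Theorem 3.3 (Sufficient Coupling).** *Let $\alpha\ge L$.*

*(a) For every $K$, $\sum_i\mathrm{err}_i(\alpha)^2\le C_0^2m/\alpha^2$. In particular, $\mathrm{err}(\alpha)\le C_0\sqrt m/\alpha$.*

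*(b) For $K=2$, $\mathrm{err}(\alpha)\le C_0/\alpha$.*

*Proof.* By (3), it suffices to prove the bounds for $q=q^\alpha$ with $6L^2/\kappa$ in place of $C_0$.

(a) The non-entropy part of $\mathcal C_1$ has a monotone gradient. Together with Pinsker's inequality and Lemma 3.2, this gives

$$\kappa\sum_i\|q_i-\hat p_i\|_1^2\le\sum_i\langle g_i(\hat p)-g_i(q),q_i-\hat p_i\rangle\le\frac{6L^2}\alpha\sum_i\|q_i-\hat p_i\|_1.$$

Now apply Cauchy-Schwarz.

(b) Write $q_i=(1-x_i,x_i)$ and $\theta_i=\log(x_i/(1-x_i))$. The difference of the two entries of $g_i(q)$ is

$$\sum_jw_{ij}\phi(\theta_i,\theta_j)+s_i\Big(\frac{r_i(0)}{1-x_i}-\frac{r_i(1)}{x_i}\Big)+\kappa\theta_i,\tag{5}$$

where $\phi(\theta,\theta')=\theta-\theta'+\frac{1-x'}{1-x}-\frac{x'}x$. The function φ decreases in $\theta'$. Its derivative under a common shift of both arguments is $(x-x')^2/(x(1-x))\ge0$. The label term increases in $\theta_i$.

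Let $\hat\theta$ correspond to $\hat p$, and suppose $\delta=\max_j(\theta_j-\hat\theta_j)>0$ is attained at $i$. By these monotonicity properties, (5) exceeds its value at $\hat\theta$, which is zero, by at least $\kappa\delta$. Thus $\delta\le12L^2/(\kappa\alpha)$. The opposite sign is symmetric. Finally, $\|q_i-\hat p_i\|_1\le|\theta_i-\hat\theta_i|/2$. □

**Corollary 3.4.** *On every fixed instance with a non-uniform label, $\mathrm{err}(\alpha)=\Theta(1/\alpha)$ as $\alpha\to\infty$.*

*Proof.* Theorem 3.3 gives the upper bound and shows that $q^\alpha\to\hat p$. By (1),

$$\alpha(p_i^\alpha-q_i^\alpha)\to\hat p_i\big(h_i(\hat p)-\langle\hat p_i,h_i(\hat p)\rangle\big).$$

If all these limits vanished, $\hat p$ would be uniform, as in Theorem 3.1. Then $g_i(\hat p)\equiv0$ would make every label uniform. □

## 4 Scaling of α on Large Graphs

The factor $\sqrt m$ above comes from bounding one term of a sum by the whole sum. We show that, with three classes, this loses nothing in the exponent.

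**Theorem 4.1 (Necessary Coupling).** *Let $K=3$, fix $\mu>0$, and allow soft labels.*

*(a) For every $\eta\in(0,1/2)$ and every sufficiently small $\nu>0$, there are $c>0$ and arbitrarily large trees, with bounded degree and three fixed edge weights, such that*

$$\mathrm{err}(\alpha)\ge c\quad\text{for all }0<\alpha\le m^{1/2-\eta}.$$

*(b) There are $c>0$ and arbitrarily large trees of maximum degree three, with ν and all edge weights at least $2^{-O(m)}$, such that*

$$\mathrm{err}(\alpha)\ge c\quad\text{for all }0<\alpha\le2^m.$$

*In both cases, for some α above the stated range, there is an unlabeled vertex where $\hat p$ prefers one class while $p^\alpha$ and $q^\alpha$ prefer another, each by a margin of at least $c$.*

The idea is as follows. An edge pulls together the *relative* perturbations of its endpoints, class by class. Suppose a vertex has two classes with probabilities in ratio $G:1$. Normalization then forces the relative perturbation of the smaller class to be $-G$ times that of the larger, so the vertex acts as a lever. A third class lets the amplified class be almost absent at the preceding vertex, which therefore does not resist it. Each stage gains a factor of order $G$ and costs a factor $G^2$ in size.

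### The construction

Index the classes modulo 3, with unit vectors $e_n$. Choose a large integer $G$, then a small $\rho\le1/20$, then a small $\sigma>0$.

Constants in $O(\cdot)$ depend only on $G$. Constants in $O_*(\cdot)$ may also depend on ρ and μ. We take σ small enough that every $O_*(\sigma)$ factor below is at most ρ. All estimates are uniform in three further parameters: the depth $N\ge1$, the branching number $\Delta\in\{G^2,1\}$, and a tilt $\xi\in[0,\rho]$.

*Vertices.* The root has type $B_N$. For $0\le n\le N$, each $B_n$ vertex has Δ children of type $A_n$, and each $A_n$ vertex has one child of type $B_{n-1}$.

The vertices of types $A_n,B_n$ with $n\ge0$ form the *core*. Each receives an extra leaf, called its *anchor*. Vertices of type $B_{-1}$ are *sources*, and each receives an extra leaf, called its *driver*. Exactly the non-core vertices are labeled.

*Weights.* Let $\omega_n=\sigma^2(\Delta/G^2)^n$. Put $\omega(i)=\omega_n$ for type $A_n$ and $\omega(i)=\omega_{n+1}$ for type $B_n$.

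- The two non-anchor edges at an $A_n$ vertex have weight $\omega_n$.
- The anchor edge at $i$ has weight $\rho\,\omega(i)$.
- Each driver edge has weight σ.

Thus the edges from a $B_n$ vertex $i$ to its $A_n$ children have total weight $G^2\omega(i)$. Set $\kappa=\rho\,\omega_{N+1}$. For small σ, all $d_i\le1$.

*The intended solution $P$.* Let $b=1/(G+1)$. Define

$$P_i^\circ=\tfrac12(e_n+e_{n+1})\ \text{ for type }A_n,\qquad P_i^\circ=(1-b)e_{n+1}+be_{n+2}\ \text{ for type }B_n.$$

At core vertices and sources, put $P_i=(1-3\rho)P_i^\circ+\rho\mathbf 1$. At type $A_N$, add $(-1)^N\xi(e_N-e_{N+1})$ to this. The driver of a source $i$ gets the distribution proportional to $P_i\exp(e_1)$.

We choose the anchor distribution $z$ at each core vertex $i$ to make $g_i(P)\equiv0$. This condition has the form $\log z+z/P_i\equiv v$, for a given vector $v=O_*(1)$. It is solved by the minimizer over the simplex of

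$$\sum_y\Big(z(y)\log z(y)+\frac{z(y)^2}{2P_i(y)}-v(y)z(y)\Big).$$

The same condition bounds the differences between entries of $\log z$ by $O_*(1)$. Hence all entries of $P$ are at least some $\pi_0=\pi_0(G,\rho)>0$.

*Labels.* At a labeled vertex, let $v_i=h_i(P)+\sum_jw_{ij}P_j/P_i=O_*(\sigma)$, and set

$$r_i=P_i\big(1-\mu(v_i-\langle P_i,v_i\rangle)\big)=P_i+O_*(\sigma).$$

For small σ this is a distribution, and it makes $g_i(P)\equiv0$. Therefore $\hat p=P$ exactly.

### Propagation of the error

Put $\tau=1/\alpha$ and $a_i=q_i^\alpha/P_i-1$, so that $\langle P_i,a_i\rangle=0$. By uniqueness and symmetry, $a_i$ is the same at all vertices of one type.

Let $\|a\|=\max_i\|a_i\|_\infty$. Let $|a|_i$ be the same maximum over vertices within distance two of $i$, and put $R_i=|a|_i+\sigma\tau$. The next three lemmas assume

$$\tau\le\sigma^2\quad\text{and}\quad\|a\|\le\sigma^2.\tag{6}$$

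**Lemma 4.2.** *Under (6), $a_i=O(\rho R_i)$ at labeled vertices. At a core vertex, $\langle P_i^\circ,a_i\rangle=O(\rho R_i)$ and, for some scalar $\lambda_i$,*

$$\sum_j\frac{w_{ij}}{\omega(i)}(P_i^\circ+P_j^\circ)(a_i-a_j)=\lambda_iP_i^\circ+\mathbf 1_{\{i\text{ of type }A_0\}}\,\sigma\tau\,b(1-b)(e_1-e_0)+O(\rho R_i).\tag{7}$$

*Here $j$ runs over non-anchor neighbors, and $a_j$ is replaced by zero when $j$ is a source.*

*Proof.* Regard (1) as defining

$$p_i(q,\tau)\propto q_i\exp\frac{\tau h_i(q)}{1+\tau(d_i+\kappa)},$$

and set

$$\Phi_i(q,\tau)=\frac{(p_i-q_i)/\tau+\sum_jw_{ij}p_j+s_ir_i}{q_i}-(d_i+s_i).$$

This depends only on vertices within distance two of $i$. We have

$$\frac{p_i-q_i}\tau=\int_0^1(\partial_\tau p_i)(q,t\tau)\,dt,\qquad \partial_\tau p_i=\frac{p_i(h_i-\langle p_i,h_i\rangle)}{(1+\tau(d_i+\kappa))^2}.$$

So $\Phi_i$ is smooth up to $\tau=0$. On the set $q\ge\pi_0/2$, $0\le\tau\le1$, its second derivatives are $O_*(d_i+\kappa+s_i)$.

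Since $\Phi_i(q,0)=g_i(q)-\langle q_i,g_i(q)\rangle$, we have $\Phi_i(P,0)=0$. By (2), $\Phi_i(q^\alpha,\tau)=0$ as well. Expand about $(P,0)$ and multiply by $P_i$. Using $\partial_\tau^2p_i=O_*((d_i+\kappa)^2)$ and, from (6), $(|a|_i+\tau)^2\le2\sigma R_i$, we obtain

$$\begin{aligned}\sum_jw_{ij}(P_i+P_j)(a_i-a_j)+(\kappa P_i+s_ir_i)a_i
&=\lambda P_i+\tau\sum_jw_{ij}f_j\\&\quad+O_*\big(\tau(d_i+\kappa)^2+(d_i+\kappa+s_i)\sigma R_i\big).\end{aligned}\tag{8}$$

Here λ is a scalar and $f_j=P_j(h_j(P)-\langle P_j,h_j(P)\rangle)$.

At core vertices and anchors, $f_j=O_*(\sigma^2)$. At drivers, $f_j=O_*(\sigma)$. At a source,

$$h_j(P)\equiv\sigma e_1+O_*(\sigma^2),\qquad f_j=\sigma b(1-b)(e_1-e_0)+O(\rho\sigma).\tag{9}$$

At a labeled vertex, $d_i+\kappa=O(\sigma)$. So (8) gives $sP_ia_i=\lambda P_i+O_*(\sigma R_i)$. Summing coordinates shows that $\lambda=O_*(\sigma R_i)$, and hence $a_i=O_*(\sigma R_i)$.

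At a core vertex, $s_i=0$, $d_i=O(\omega(i))$ and $\kappa\le\rho\,\omega(i)$. Divide (8) by $\omega(i)$. The anchor term, the κ term, the remainder, and all terms $\tau f_j$ except that of a source contribute $O(\rho R_i)$. A neighboring source has $R_j\le R_i$, so its $a_j$ is also $O(\rho R_i)$.

Summing coordinates now gives $\lambda/\omega(i)=O(R_i)$. We may therefore replace $P$ by $P^\circ=P+O(\rho)$, both here and in $\langle P_i,a_i\rangle=0$. □

Let *level* $n$ consist of the vertices of types $A_n,B_n$ and their anchors. Assign sources and drivers to level 0. Define

$$t_n=\tfrac12\big(a_{A_n}(n+1)-a_{A_n}(n)\big),\qquad x_n=(-G)^{-n}t_n,\qquad M_n=G^{-n}\max_{i\text{ in level }n}\|a_i\|_\infty.$$

**Lemma 4.3.** *Assume (6) and let $G$ be large. There are $k_n\in[4,7]$ and positive constants $C,C'$ depending only on $G$ with the following property. Put*

$$x_{-1}=C'\sigma\tau,\qquad x_{N+1}=0,\qquad Z_n=G^{-n}x_{-1}+\max_{k\ge n-2}M_k.$$

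*Then for $0\le n\le N$,*

$$|k_nx_n-x_{n-1}-x_{n+1}|\le C\rho Z_n,\qquad M_n\le C(|x_n|+|x_{n+1}|)+C\rho Z_n.\tag{10}$$

*Proof.* Fix $n$. We use Lemma 4.2 only in levels $n-1,n,n+1$, where $R_i=O(G^nZ_n)$. Write ≈ for equality up to $O(\rho G^nZ_n)$. Put $u_n=a_{B_n}(n+1)$ for $n\ge0$, and $u_{-1}=0$.

The constraints $\langle P_i^\circ,a_i\rangle\approx0$ give

$$a_{A_n}(n+1)\approx t_n\approx-a_{A_n}(n),\qquad a_{B_n}(n+2)\approx-Gu_n.$$

The coordinates of (7) in which $P_i^\circ$ vanishes give

$$a_{A_n}(n+2)\approx a_{B_n}(n+2),\qquad a_{B_n}(n)\approx a_{A_n}(n).$$

Set $\chi=3/2-b$, $\chi'=1/2+b$, $J=\chi+\chi'G$ and $E=2G^2+\chi$. At $A_n$, subtract coordinate $n$ of (7) from coordinate $n+1$:

$$(2\chi+\chi')t_n+Ju_{n-1}-\chi u_n\approx\mathbf 1_{\{n=0\}}\,2\sigma\tau\,b(1-b).\tag{11}$$

At $B_n$ with $n<N$, coordinates $n+1$ and $n+2$ read

$$G^2\chi(u_n-t_n)+\chi(u_n+t_{n+1})\approx\lambda(1-b),\qquad-\chi'(Gu_n+t_{n+1})\approx\lambda b.$$

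At $B_N$ the terms from the parent edge are absent. Eliminating λ by $(1-b)/b=G$ gives

$$Eu_n\approx G^2\chi t_n-Jt_{n+1}\quad(n<N),\qquad u_N\approx t_N.\tag{12}$$

Every coordinate in level $n$ is now controlled by $t_n$ and $t_{n+1}$, which proves the second inequality of (10).

Substitute (12) for $u_n$, and for $u_{n-1}$ if $n\geq1$, in (11). Divide by $(-G)^n\Gamma$, where $\Gamma=\chi JG/E$. This gives the first inequality, with $C'=2b(1-b)/\Gamma$ and

$$\Gamma k_n=2\chi+\chi'-\mathbf 1_{\{n>0\}}\frac{J^2}E-\mathbf 1_{\{n<N\}}\frac{G^2\chi^2}E-\mathbf 1_{\{n=N\}}\chi.$$

As $G\to\infty$, we have $\Gamma\to3/8$. The coefficient $k_n$ tends to $19/3$ for $n=0$, to $6$ for $0<n<N$, and to $5$ for $n=N$. □

The bounds on $k_n$ do not depend on $G$. The rescaled error $x_n$ therefore loses only an absolute factor per level, as we show next.

**Lemma 4.4.** *Assume (6), with $G\ge56$ large and ρ small in terms of $G$. Then there is $C''=C''(G)$ such that*

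$$C''(-1)^Nt_N\ge\max\{\|a\|,\ \sigma\tau(G/56)^N\}.$$

*Proof.* Put $\beta=C\rho$ and $Q=1+2\cdot56^2(C+1)$, and choose ρ so that $\beta\le1/(4Q)$. Let $X_n=\max_{k\ge n}|x_k|$.

The sequence $Z_n$ is nonincreasing. Applying (10) at an index attaining $X_n$ gives $4X_n\le|x_{n-1}|+2X_n+\beta Z_n$. Hence

$$X_n\le\tfrac12(|x_{n-1}|+\beta Z_n),\qquad\max_{k\ge n}M_k\le(C+1)(|x_{n-1}|+\beta Z_n).\tag{13}$$

We prove by induction that $x_{n-1}>0$ and $Z_n\le Qx_{n-1}$. For $n=0$, (13) gives $Z_0\le(C+2)x_{-1}+Z_0/2$, which suffices.

Given the claim at $n$, we have $\beta Z_n\le x_{n-1}/4$ and $X_n\le5x_{n-1}/8$. By (10), $k_nx_n\ge x_{n-1}/8$. Thus

$$x_n\ge x_{n-1}/56,\qquad\max_{k\ge n}M_k\le2(C+1)x_{n-1}.\tag{14}$$

Using (14) at $n$ and at the earlier indices, we get $G^{-n-1}x_{-1}\le x_n$ and $\max_{k\ge n-1}M_k\le2\cdot56^2(C+1)x_n$. So $Z_{n+1}\le Qx_n$, completing the induction.

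By (14), $(-1)^nt_n=G^nx_n$ is positive and nondecreasing, and its last value is at least $(G/56)^Nx_{-1}/56$. Also,

$$\|a\|=\max_nG^nM_n\le112(C+1)G^Nx_N.\qquad\square$$

*Proof of Theorem 4.1.* Take $\sigma<1/C''$. Put $\bar\alpha=(G/56)^N$ with $G>56$, and let $N$ be large enough that $\bar\alpha\ge\sigma^{-2}$.

*Large α.* Let $\sigma^{-2}\le\alpha\le\bar\alpha$. If $\|a\|\le\sigma^2$, Lemma 4.4 would give $\sigma\le C''|t_N|\le C''\sigma^2$, a contradiction. So $\|a\|>\sigma^2$, and $\mathrm{err}(\alpha)\ge\pi_0\sigma^2$.

*Small α.* Let $\alpha\le\sigma^{-2}$, and suppose $\mathrm{err}(\alpha)\le\pi_0/2$. At a source, both $h_i(q^\alpha)-h_i(P)$ and $\log(p_i^\alpha/q_i^\alpha)$ are $O_*(\mathrm{err}(\alpha))$. By (9), two entries of $h_i(P)$ differ by at least $\sigma/2$. Since $\gamma_i\le3\sigma^{-2}$, equation (1) forces $\sigma^3=O_*(\mathrm{err}(\alpha))$.

The error is therefore bounded below on all of $(0,\bar\alpha]$, by a constant independent of $N$.

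*Sizes.* For (a), take $\Delta=G^2$ with $G/56>G^{1-2\eta}$. Degrees are at most $G^2+2$, the weights are $\sigma,\sigma^2,\rho\sigma^2$, and $\nu=\mu\rho\sigma^2$ can be any sufficiently small number. Since $m\le10G^{2N+2}$, we have $\bar\alpha\ge m^{1/2-\eta}$ for large $N$.

For (b), take $\Delta=1$ with $G/56\ge32$. Degrees are at most three and $m=4N+6$, so $\bar\alpha\ge2^m$ for $N\ge6$. The weights and ν are at least $2^{-O(m)}$.

*Decisions.* Take $\xi=\min\{\rho,\sigma^2/(16C'')\}$. The minimizer of $\mathcal C_2$ is continuous in $\alpha>0$. This follows from uniqueness, lower semicontinuity, and continuity of the concave function $\alpha\mapsto\min\mathcal C_2$. Since $\|a\|\to0$ as $\alpha\to\infty$, some $\alpha_0>\bar\alpha$ has $\|a\|=\sigma^2$.

At $\alpha_0$, Lemma 4.4 gives $(-1)^Nt_N\ge16\xi$. At a vertex $i$ of type $A_N$,

$$(-1)^N\big(P_i(N+1)-P_i(N)\big)=-2\xi,$$

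whereas

$$(-1)^N\big(q_i^{\alpha_0}(N+1)-q_i^{\alpha_0}(N)\big)\ge16(1-\rho)\xi-4\xi\ge4\xi.$$

For large $N$, (3) puts $p_i^{\alpha_0}$ within ξ of $q_i^{\alpha_0}$. The third class has probability at most $3\rho$ in all three distributions. The decisions therefore differ, with margins at least $2\xi$. □

On these trees, (3) shows that the two copies become arbitrarily close at $\alpha=\bar\alpha$ as $N$ grows, while the error stays above $c$. Numerical agreement of $p$ and $q$ therefore does not by itself certify a solution of $\mathcal C_1$.

## 5 Results on the Number of Iterations

Run MP with a fixed α from the uniform $q^{(0)}$, computing $p^{(n)}$ from $q^{(n-1)}$ by (1) and then $q^{(n)}$ by (2). Say that it *reaches accuracy δ at time $T$* if, for all $n\ge T$, both iterates are within $\ell_1$ distance δ of $\hat p$ at every vertex.

**Theorem 5.1 (Cost of Solving $\mathcal C_1$ by MP).**

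*(a) Fix $\mu,\nu,K$, and let $0<\delta<1$. With $\alpha=2C_0\sqrt m/\delta$, MP reaches accuracy δ at a time $O(\sqrt m\,\delta^{-1}\log(2m/\delta))$.*

*(b) On the trees of Theorem 4.1(a), no fixed $\alpha>0$ reaches accuracy $\min\{c/2,1/5\}$ before time $\mu m^{1/2-\eta}/4$. On those of Theorem 4.1(b), none does before time $\mu2^m/4$.*

*Proof.* (a) We use the three-point and four-point argument of Csiszár and Tusnády [10], which also underlies [1]. Let $V_n=\sum_i\gamma_iD_{KL}(p_i^\alpha\|p_i^{(n)})$. For $n\ge1$,

$$\begin{aligned}V_{n+1}&=s\big[\mathcal C_2(p^\alpha,q^{(n)})-\mathcal C_2(p^{(n+1)},q^{(n)})\big]\\
&\le s\big[\mathcal C_2(p^\alpha,q^{(n)})-\mathcal C_2(p^\alpha,q^\alpha)\big]\\
&=\sum_i(\alpha+d_i+s_i)D_{KL}(q_i^\alpha\|q_i^{(n)})\\
&\le\sum_i(\alpha+d_i)D_{KL}(p_i^\alpha\|p_i^{(n)})\le\frac{\alpha+1}{\alpha+1+\kappa}V_n.\end{aligned}$$

The equalities follow from (1) and (2), and the second inequality is joint convexity applied to (2). So the iterates converge to $(p^\alpha,q^\alpha)$ for every $\alpha>0$.

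The distribution $p_i^{(1)}$ is uniform, and our choice satisfies $\alpha\ge L$. Hence

$$D_{KL}(p_i^\alpha\|p_i^{(n)})\le2m(\log K)\,e^{-\kappa(n-1)/(2\alpha)}.$$

By Pinsker's inequality and (2), both iterates are within $\delta/2$ of their limits after the stated time. Theorem 3.3 bounds the remaining error by $\delta/2$.

(b) Since the iterates converge, reaching the stated accuracy requires α to exceed the range in Theorem 4.1. Let $\pi_n$ be the smallest entry of $q^{(n)}$. The argument for (4) applies to every $p$-update, and with (2) it gives $\pi_{n+1}\ge\pi_n/(1+s/\alpha)$.

Thus $\pi_n\ge e^{-1/4}/3>1/4$ for all $n\le\mu\alpha/4$. But $\hat p$ has entries equal to $\rho\le1/20$, so the error exceeds $1/5$ throughout this period. □

For fixed hyper-parameters, this cost comes from the reformulation. By Lemma 3.2 and Theorem 3.3, $\hat p$ lies in the polytope where all entries are at least $e^{-\Lambda}$. There the Hessian of $\mathcal C_1$ is bounded above and below by positive constants independent of $m$, so projected gradient descent needs only $O(\log(2m/\delta))$ sweeps [11]. On the trees of Theorem 4.1(a), MP needs $\Omega(m^{1/2-\eta})$ sweeps for every fixed α.
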